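# A Second Elbow in the Minimax Rate for Heterogeneous Treatment Effects with Discrete Negative Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the pointwise minimax rate for heterogeneous treatment effects in survival studies with an unmeasured confounder and two negative controls. The confounder and the controls have $k\ge2$ levels, the proxy matrices are well conditioned, and censoring is independent given the observed variables. The conditional law of the data is $s$-Hölder in total variation in $d$ covariates, with $s\le1$, and the effect is $\gamma$-smooth, with $\gamma\ge s$. The covariate density is unknown, bounded, and has mass near the target point, but it may be rough and have gaps. With $\kappa=2+d/\gamma$, the rate is
$$
\max\Big\{n^{-1/\kappa},\ n^{-2/(\kappa+d/(2s))},\ n^{-5/(\kappa+3d/(2s))}\Big\}.
$$
The first two terms form the known rate for unconfounded, uncensored data. The third dominates when $s<d/(6\kappa)$. In that range hidden confounding has a polynomial cost, even with valid binary negative controls and no censoring. The rate is attained by matching groups of five units at two distances, without estimating a bridge function.

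## 1 Introduction

Treatment effects on survival often differ between patients, and observational studies of these differences face both right censoring and unmeasured confounding. Causal survival forests [2] handle censoring by adapting the residual-on-residual regression of the R-learner [3, 4]. Proximal causal inference [5, 6] handles confounding through negative controls. Gao et al. [1] recently combined the two. They train a forest on a residualized loss built from bridge functions, and state an oracle property for subgroups when all nuisance functions are estimated at rate $o_p(n^{-1/4})$. Other proximal learners for heterogeneous effects [7] and censored outcomes [8] also start from estimated bridges.

Without censoring and hidden confounding, the statistical limits are much better understood. Kennedy et al. [9] found a minimax rate with one elbow. Above a smoothness threshold the nuisance functions cost nothing, and below it the rate is governed by pairs of nearby observations. Their work builds on higher-order influence functions [10] and random-design variance estimation [11]. Hou and Li [12] show that the pointwise rate depends on the smoothness of the design, and Liu and Neykov [13] study global risk. We know of no corresponding minimax result with negative controls.

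The approach of [1] raises a basic question: can a negative-control learner be as accurate as the R-learner is under ignorability? We answer it for $k$-level confounders and controls, nuisance smoothness $s\le1$, and an unknown design that may be rough and have gaps. The precise assumptions are (A1)–(A5) below. Our contributions are as follows.

1. *Method.* We construct an estimator from groups consisting of a close pair, three further neighbors, and a small reference sample. It fits no bridge function, censoring model or covariate density.

2. *Theory.* We prove upper and lower bounds that match up to logarithms for every $k\ge2$, $s\le1$ and $\gamma\ge s$. The rate has two elbows. Its exponent depends neither on $k$ nor on the presence of censoring.

3. *Separation.* Above the second elbow, negative controls recover the unconfounded exponent. Below it, no estimator does. The proof uses a multiscale prior in which the frequency of close pairs is correlated with a cubic term of the proximal identification formula.

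**Organization.** Section 2 sets up the problem. Section 3 presents the estimator and the main theorems, and Section 4 discusses their scope. Proofs are in the appendix.

## 2 Background

### 2.1 Problem Formulation

Each of $n$ independent units has covariates $X_i\in[0,1]^d$, a binary treatment $A_i$, an unobserved confounder $U_i$, and negative controls $Z_i,W_i$. The last three variables take $k$ values each. The event time is $T_i=T_i(A_i)$ and the censoring time is $C_i$. Write
$$
V_i=(A_i,Z_i,W_i),\qquad Y_i=\min(T_i,C_i),\qquad \Delta_i=1\{T_i\le C_i\}.
$$

Fix a horizon $h$. We observe $X_i$ and $O_i=(V_i,Y_i,\Delta_i)$, where $(Y_i,\Delta_i)$ is recorded only as "survived" if $Y_i>h$. Let $P_x$ be the law of $O_i$ given $X_i=x$.

Let $G(t)$ be $1\{t>h\}$ or $\min(t,h)/h$, corresponding to the survival probability and the normalized restricted mean. We estimate
$$
\tau(x)=\mathbb E[G(T_i(1))-G(T_i(0))\mid X_i=x]
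$$
at an interior point $x_0$. This is the conventional conditional effect, rather than the weighted version in [1].

Let $\Pi_a(x)$ be the $k\times k$ matrix with $(z,w)$ entry $P_x\{V=(a,z,w)\}$. We use the maximum norm for vectors and the total variation norm for measures. Fix $L$, $0<s\le1$ and $s\le\gamma\le\infty$. Fix also $b_0>0$ such that the cube of side $b_0$ centered at $x_0$ lies in $[0,1]^d$. The model $\mathcal P_k$ consists of the laws satisfying the following conditions for all $x,x',a,v$.

- **(A1) Validity.** $(A_i,Z_i)\perp(T_i(a),W_i)\mid U_i,X_i=x$, and $T_i\perp C_i\mid V_i,X_i=x$.
- **(A2) Positivity and relevance.** $P_x(V=v,\,Y>h)\ge1/L$ and $|\det\Pi_a(x)|\ge1/L$.
- **(A3) Nuisance smoothness.** $\|P_x-P_{x'}\|\le L\|x-x'\|^s$.
- **(A4) Effect smoothness.** $\tau$ has $\gamma$-Hölder norm at most $L$. The case $\gamma=\infty$ means that $\tau$ is constant.
- **(A5) Design.** $X_i$ has a density $f\le L$, and $\mathbb P(\|X_i-x_0\|\le b/2)\ge b^d/L$ for $0<b\le b_0$.

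Condition (A3) holds, for example, if the probabilities $P_x(V=v)$ and the event and censoring hazards, as elements of $L^1[0,h]$, are $s$-Hölder in $x$. Let $\mathcal P_k^0$ be the uncensored submodel, in which $C_i=\infty$. Thus $\mathcal P_1^0$ is the usual unconfounded problem. The minimax risk is
$$
R_n(\mathcal P)=\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau(x_0)|.
$$

### 2.2 R-Learner Preliminaries

In $\mathcal P_1^0$, the effect solves
$$
\operatorname{Cov}(A_i,G(T_i)\mid X_i=x)=\tau(x)\operatorname{Var}(A_i\mid X_i=x).
$$
Both the covariance and the variance are quadratic in $P_x$, so two units with the same covariates estimate them without bias. With $\kappa=2+d/\gamma$, the rate of Kennedy et al. [9] is
$$
r_n^{\mathrm R}=\max\big\{n^{-1/\kappa},\ n^{-2/(\kappa+d/(2s))}\big\}.
$$

### 2.3 Negative Control Preliminaries

Fix $x$, and let $\mu_v=\mathbb E[G(T_i)\mid V_i=v,X_i=x]$. Define vectors by
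$$
\mathbf p(w)=P_x(W=w),\qquad \mathbf b_a(z)=\sum_w\Pi_a(z,w)\,\mu_{(a,z,w)}.
$$
The formula of Miao et al. [5] is
$$
\tau(x)=\mathbf p^\top\Pi_1^{-1}\mathbf b_1-\mathbf p^\top\Pi_0^{-1}\mathbf b_0. \tag{1}
$$
To verify it, put $R_a(z,u)=\mathbb P(A_i=a,Z_i=z,U_i=u\mid x)$ and $Q(u,w)=\mathbb P(W_i=w\mid u,x)$. By (A1), $\Pi_a=R_aQ$ and $\mathbf b_a=R_a\mathbf m_a$, where $\mathbf m_a(u)=\mathbb E[G(T_i(a))\mid u,x]$. Both square factors are invertible by (A2), and $\mathbf p^\top Q^{-1}$ is the law of $U_i$ given $x$.

## 3 Method

### 3.1 A Polynomial Estimating Equation for Survival Outcomes

A symmetric kernel $K$ of order $M$ defines a polynomial $\Psi(P)=\int K\,dP^{\otimes M}$. We first express the effect through two such polynomials.

**Proposition 3.1.** *There are symmetric kernels of order $M=O(\log n)$, bounded by a constant depending only on $k$, whose polynomials $N$ and $D$ satisfy*
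$$
D(P_x)\ge L^{-4},\qquad |N(P_x)-\tau(x)D(P_x)|=O(1/n),
$$
*uniformly over $x$ and $\mathcal P_k$. On $\mathcal P_k^0$ the order can be constant, and on $\mathcal P_1^0$ it can be two.*

### 3.2 Five-Point Matching

Groups of $M$ units with nearly equal covariates are too rare to use these kernels directly. However, only the low-order terms of a Taylor expansion need close matches.

Consider nested fine, middle and coarse cubes with sides $\ell_{\rm f}\le\ell_{\rm m}\le\ell_{\rm c}$. Take independent observations $O_1,O_2$ from the fine cube, $O_3,O_4,O_5$ from the middle cube, and $O_1',\dots,O_M'$ from the coarse cube. Each is drawn conditionally on its covariate lying in that cube. Set
$$
K_j(o_1,\dots,o_j)=\int K\,d\Big[\bigotimes_{i\le j}(\delta_{o_i}-\delta_{O_i'})\otimes\bigotimes_{i>j}\delta_{O_i'}\Big]
$$
and
$$
\begin{aligned}
\hat\Psi={}&K_0+MK_1(O_1)+\tbinom M2K_2(O_1,O_2)\\
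&+\tbinom M3\big\{3K_3(O_1,O_2,O_3)-3K_3(O_1,O_3,O_4)+K_3(O_3,O_4,O_5)\big\}.
\end{aligned}\tag{2}
$$

**Proposition 3.2.** *Assume (A3), $|K|\le1$ and $M\ge3$. Let $X_1$ be the covariate of $O_1$. For a constant $C$ depending only on $L$, we have $|\hat\Psi|\le CM^3$ and*
$$
|\mathbb E\hat\Psi-\mathbb E\Psi(P_{X_1})|\le CM^4\big(\ell_{\rm f}^{2s}+\ell_{\rm m}^{3s}+\ell_{\rm c}^{4s}\big).
$$

Define
$$
r=r_n=\max\big\{r_n^{\mathrm R},\ n^{-5/(\kappa+3d/(2s))}\big\},\qquad b=\min(b_0,r^{1/\gamma}),
$$
$$
\lambda_{\rm f}=\min(1,nr^{d/(2s)}),\qquad\lambda_{\rm m}=\min(1,nr^{d/(3s)}).
$$
Let $\phi(x)$ list the monomials in $(x-x_0)/b$ of degree less than $\gamma$, starting with $1$. For $\gamma=\infty$, take $\phi=1$.

**Algorithm 1 (Five-point matching).**

1. Draw three independent Poisson sample sizes with mean $n/6$, and form three disjoint samples of these sizes.
2. Partition the cube of side $b$ centered at $x_0$ dyadically at three levels, with $n\ell_{\rm f}^d\asymp\lambda_{\rm f}$, $n\ell_{\rm m}^d\asymp\lambda_{\rm m}$ and $48LM\le n\ell_{\rm c}^d\le2^d\cdot48LM$.
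3. Call a coarse cell $R$ *complete* if it has at least $M$ points of sample 3, some middle cell in it has at least three points of sample 2, and some fine cell in that middle cell has at least two points of sample 1.
4. In each complete $R$, take the first such fine cell and select the required points at random. Compute $\hat N_R,\hat D_R$ by (2). Let $X_R$ be the covariate of $O_1$, and let $x_R$ be the center of $R$.
5. Solve $\sum_{R\text{ complete}}\phi(x_R)\{\hat N_R-\hat D_R\,\phi(X_R)^\top\vartheta\}=0$. Return the first coordinate of $\vartheta$, clipped to $[-1,1]$.

Return zero if the sample sizes sum to more than $n$ or the linear system is singular.

### 3.3 Theories

Constants below depend only on $d,k,s,\gamma,L,x_0,b_0$, and the statements hold for all large $n$.

**Theorem 3.3 (Upper bound).** *For every $k\ge1$, Algorithm 1 has risk at most $Cr_n(\log n)^C$ over $\mathcal P_k$. With the constant-order kernels, it has risk at most $Cr_n$ over $\mathcal P_k^0$. Moreover, $R_n(\mathcal P_1^0)\le Cr_n^{\mathrm R}$.*

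The last assertion is the familiar argument based on close pairs [10, 11]. We include it so that both problems are compared over the same class of designs.

**Theorem 3.4 (Lower bound).** *Let $k\ge2$, and let $L$ exceed a constant depending on the other parameters. Then*
$$
R_n(\mathcal P_k)\ge R_n(\mathcal P_k^0)\ge
\begin{cases}
c\,r_n,& s\ge d/(6\kappa),\\
c\,r_n(\log n)^{-13},& s<d/(6\kappa).
\end{cases}
$$

The minimax exponents are therefore as follows.

| Nuisance smoothness, $s\le1$ | Exponent of $r_n^{\mathrm R}$ | Exponent with negative controls, $k\ge2$ |
|---|---|---|
| $s\ge d/(2\kappa)$ | $1/\kappa$ | $1/\kappa$ |
| $d/(6\kappa)\le s<d/(2\kappa)$ | $2/(\kappa+d/(2s))$ | $2/(\kappa+d/(2s))$ |
| $s<d/(6\kappa)$ | $2/(\kappa+d/(2s))$ | $5/(\kappa+3d/(2s))$ |

**Corollary 3.5 (Cost of hidden confounding).** *Under the conditions of Theorem 3.4, if $s<d/(6\kappa)$, then $R_n(\mathcal P_k^0)/R_n(\mathcal P_1^0)\ge n^c$ for some $c>0$.*

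This follows by comparing the two exponents in the last row.

**Example 3.6 (Constant effect).** For $\gamma=\infty$, the elbows are at $s=d/4$ and $s=d/12$. Root-$n$ estimation, up to logarithms under censoring, is possible exactly when $s\ge d/4$. By comparison, estimating a general $s$-Hölder function at rate $o(n^{-1/4})$ requires $s>d/2$. With Lipschitz nuisance functions and $d>12$, hidden confounding lowers the exponent from $4/(d+4)$ to $10/(3d+4)$.

**Remark 3.7 (Source of the second elbow).** Formula (1) has a cubic term that close pairs cannot estimate. One might estimate it from triples located elsewhere and subtract it. But pairs and triples weight the covariate space differently when the design is rough. The correction must then come from neighbors of the pair itself, and Theorem 3.4 shows that the resulting loss of usable pairs is unavoidable.

## 4 Discussion

In our model, negative controls preserve the oracle threshold and the entire intermediate regime of the unconfounded problem. They cannot preserve the rate at lower smoothness. That conclusion applies to every estimator, including forests trained with any loss.

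The results have several limits. They concern finitely many latent classes, well-conditioned proxies and $s\le1$. The estimator uses $s$, $\gamma$ and $L$, and is designed to establish a rate rather than to have good constants. Logarithmic gaps remain under censoring and below the second elbow. Finally, as in [9], the least favorable designs have gaps. Our upper bound covers densities bounded away from zero, but we do not prove the lower bound in that smaller class, or for known designs.

## References

1. Z. Gao, K. Hong, L. Ma, Q. Wu, Z. Izzo and R. Liu. Causal survival forests with negative controls. arXiv:2608.19749, 2026.
2. Y. Cui, M. R. Kosorok, E. Sverdrup, S. Wager and R. Zhu. Estimating heterogeneous treatment effects with right-censored data via causal survival forests. *JRSS B*, 2023.
3. P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
4. X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.
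5. W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
6. Y. Cui, H. Pu, X. Shi, W. Miao and E. J. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.
7. E. Sverdrup and Y. Cui. Proximal causal learning of conditional average treatment effects. *ICML*, 2023.
8. D. Brahma, R. Meng, L. Carin and R. Henao. Flexible doubly robust proximal causal inference for censored outcomes. arXiv:2610.20893, 2026.
9. E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.
10. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
11. Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 2020.
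12. Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
13. S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.
14. B. Efron. The two sample problem with censored data. *Fifth Berkeley Symposium*, 1967.
15. J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.
16. Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## Appendix A: Proofs

Constants $c,C$ may change between occurrences.

### A.1 Proof of Proposition 3.1

Take $D=(\det\Pi_0\det\Pi_1)^2$. By (1) and Cramer's rule, $\tau D$ is a polynomial in the probabilities $P_x(V=v)$ and the means $\mu_v$. It is linear in the means, and its coefficients depend only on $k$.

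We estimate $\mu_v$ by a sampling version of Efron's redistribution to the right [14]. Start at time $t=-1$ and scan independent draws from $P_x$, ignoring those with $V\ne v$ or $Y\le t$. Treat each remaining draw as follows.

- If it survived, output $1$ and stop.
- If it is an observed event, output $G(Y)$ and stop.
- If it is censored, set $t=Y$ and continue.

Give an unfinished scan the value $\mathbb E[G(T_i)\mid T_i>t,v,x]$, and a finished scan its output. By independent censoring, an accepted draw has event time distributed as $T_i$ given $T_i>t$. If the draw is censored at $t'$, its event time is distributed as $T_i$ given $T_i>t'$. The value is therefore a martingale in $[0,1]$ starting at $\mu_v$.

By (A2), each draw ends the scan with probability at least $1/L$. Returning zero if the scan is unfinished after $\lceil L\log n\rceil$ draws thus introduces bias at most $1/n$.

In each monomial, replace every probability by an indicator from a separate draw, and replace $\mu_v$ by a scan of further draws. Pad to a common order and symmetrize. This gives the two kernels.

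Without censoring, $\mathbf b_a$ is linear in $P_x$, so no scan is needed. If also $k=1$, use the covariance and variance from Section 2.2. ∎

### A.2 Proof of Proposition 3.2

The bound on $\hat\Psi$ follows from $|K_j|\le2^j$.

Let $P_{\rm f},P_{\rm m},P_{\rm c}$ be the laws of observations from the three cubes. Put $\nu=P_{\rm f}-P_{\rm c}$ and $\nu'=P_{\rm m}-P_{\rm c}$. The expectation of the first line of (2) is the quadratic Taylor polynomial of $\Psi(P_{\rm f})$ about $P_{\rm c}$. Against a symmetric kernel,
$$
3\nu^2\nu'-3\nu\nu'^2+\nu'^3=\nu^3-(\nu-\nu')^3.
$$
Hence the second line supplies the cubic term, with error at most $\binom M3\|P_{\rm f}-P_{\rm m}\|^3$. The Taylor remainder is at most $\binom M4\|P_{\rm f}-P_{\rm c}\|^4$.

Since $\mathbb EP_{X_1}=P_{\rm f}$, a further Taylor expansion gives
$$
|\mathbb E\Psi(P_{X_1})-\Psi(P_{\rm f})|\le\tbinom M2\,\mathbb E\|P_{X_1}-P_{\rm f}\|^2.
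$$
Apply (A3) to the three norms. ∎

### A.3 Proof of Theorem 3.3

In this proof, $\lesssim$ hides factors $CM^C$. Substitution in each of the three regimes gives
$$
nb^d\lambda_{\rm f}\lambda_{\rm m}^3\asymp r^{-2},\qquad r\ge n^{-10s/(3d)}.
$$
It follows that $\ell_{\rm f}^{2s}+\ell_{\rm m}^{3s}+\ell_{\rm c}^{4s}\lesssim r$, and that $\ell_{\rm c}/b$ tends to zero polynomially. Put $I=(b/\ell_{\rm c})^d\lambda_{\rm f}\lambda_{\rm m}^3$, so that $1/I\lesssim r^2$.

*Complete cells.* Let $\pi_R$ be the probability that $R$ is complete. A union bound gives $\pi_R\lesssim\lambda_{\rm f}\lambda_{\rm m}^3$.

Call a fine cell *good* if it and its two ancestors each have average density at least $1/(4L)$. Each level excludes probability mass at most $b^d/(4L)$. By (A5), good cells therefore occupy at least a fraction $1/(4L^2)$ of the window.

Suppose a middle cell has good fraction $\varphi>0$. It contains a fine cell with two sample-1 points with probability at least $c\varphi\lambda_{\rm m}\lambda_{\rm f}$. Independently, it contains three sample-2 points with probability at least $c\lambda_{\rm m}^3$. A coarse cell has at least $c/\lambda_{\rm m}$ independent middle cells. If it contains a good cell, it has $M$ sample-3 points with probability at least $1/2$. Writing $\varphi_R$ for the good fraction of $R$, we obtain
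$$
\pi_R\ge c\,\varphi_R\lambda_{\rm f}\lambda_{\rm m}^3. \tag{3}
$$

*Bias.* Condition on the sample-1 counts in fine cells, the sample-2 counts in middle cells, and the sample-3 counts in coarse cells. The selected points then have the distribution required by Proposition 3.2.

Let $\tau^*=\phi^\top\vartheta^*$ be the Taylor polynomial of $\tau$ at $x_0$. It has bounded Lipschitz constant, and $|\tau-\tau^*|\le Cr$ on the window. Propositions 3.1 and 3.2 give, conditionally,
$$
\Big|\mathbb E[\hat N_R-\hat D_R\tau^*(X_R)]-\operatorname{Cov}\big(D(P_{X_R})-\hat D_R,\ \tau^*(X_R)\big)\Big|\lesssim r.
$$
On the fine cell, $D(P_x)$ and $\mathbb E[\hat D_R\mid X_R=x]$ oscillate by $\lesssim\ell_{\rm f}^s$, and $\tau^*$ oscillates by at most $C\ell_{\rm f}$. Since $s\le1$, the covariance is $\lesssim r$ in absolute value.

Coarse cells are independent under Poisson sampling. The estimating function at $\vartheta^*$ therefore has mean $\lesssim Ir$ in norm and variance $\lesssim I$.

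*Invertibility.* Let $\hat\Gamma=\sum_{R\text{ complete}}\phi(x_R)\hat D_R\phi(X_R)^\top$. The conditional mean of $\hat D_R$ is at least $L^{-4}/2$. Replacing $X_R$ by $x_R$ changes $\mathbb E\hat\Gamma$ by $o(I)$.

By compactness, a polynomial of fixed degree with unit coefficient vector has squared integral at least $c$ over any subset of the unit cube with measure at least $1/(4L^2)$. Together with (3), this shows that the smallest singular value of $\mathbb E\hat\Gamma$ is at least $cI$.

The entries of $\hat\Gamma$ have variance $\lesssim I$. Thus $\|\hat\Gamma^{-1}\|\le C/I$ except with probability $\lesssim1/I$. The risk is consequently $\lesssim r+I^{-1/2}+I^{-1}\lesssim r$. The Poisson sizes sum to more than $n$ with exponentially small probability. This proves the first two assertions.

For $\mathcal P_1^0$, repeat the proof with $r=r_n^{\mathrm R}$, $\lambda_{\rm m}=1$ and $\hat\Psi=K(O_1,O_2)$. Now $\mathbb E\hat\Psi=\Psi(P_{\rm f})$, so only the error $\ell_{\rm f}^{2s}$ occurs. ∎

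### A.4 Proof of Theorem 3.4

We use two fuzzy hypotheses, as in [9, 15]. The flat-topped effect and the gaps in the design follow [9], and the use of unnormalized Poisson intensities follows [16]. The new construction is in Steps 4–6. Write $r=r_n$.

#### Step 1: A cubic submodel

First let $k=2$. Code $Z,W$ by $\pm1$, and code $T=2h$ and $T=h/2$ by $y=1$ and $y=-1$. For small $\xi\in\mathbb R^5$, define a density relative to the uniform law of $(a,z,w,y)$ by
$$
\begin{aligned}
p_\xi(1,z,w,y)&=1+\tfrac14zw+\xi_2z+\xi_3y+\xi_4zy,\\
p_\xi(0,z,w,y)&=1+\tfrac14zw+\tfrac12\xi_1w+(\xi_3-\xi_5)y.
\end{aligned}
$$

This law has a latent representation. Take $U=\pm1$ with $\mathbb E[U\mid a,z]=2\,\mathbb E[W\mid a,z]$, and solve
$$
\mathbb P(w,y\mid a,z)=\sum_u\mathbb P(u\mid a,z)\,\nu_a(w,y\mid u)
$$
for $\nu_a$. At $\xi=0$ the system is invertible, with solution $(1+uw/2)/4>0$. Invertibility and positivity persist for small $\xi$. By uniqueness, the $w$-marginal of $\nu_a$ is $(1+uw/2)/2$ in both arms. We can therefore draw $W$ and the potential outcomes from the $\nu_a$, independently of $(A,Z)$ given $U$. Conditions (A1) and (A2) hold.

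For binary proxies, (1) expresses the counterfactual mean of $y$ in arm $a$ as
$$
\mathbb E[y\mid a]+\frac{\operatorname{Cov}(Z,y\mid a)}{\operatorname{Cov}(Z,W\mid a)}\big(\mathbb EW-\mathbb E[W\mid a]\big).
$$
This is $\xi_3+\xi_1(\xi_4-\xi_2\xi_3)$ for $a=1$, and $\xi_3-\xi_5$ for $a=0$. Thus, for some $c_0>0$,
$$
\tau=c_0(\xi_5+\xi_1\xi_4-\xi_1\xi_2\xi_3). \tag{4}
$$

For $k>2$, use this model with probability $1/2$. Otherwise let $U=Z=W$ be uniform on the remaining labels, with an independent fair treatment and an independent fair outcome common to both arms. Then replace each proxy independently, with probability $1/2$, by a uniform label. Conditions (A1), (A2) and (4) still hold, with a smaller $c_0$.

In all cases $p_\xi$ is bounded above and away from zero, and is linear in $\theta=(1,\xi)$. Let $e_0,\dots,e_5$ be the standard basis for $\theta$.

#### Step 2: The hypotheses and a Hellinger bound

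Choose $b\asymp r^{1/\gamma}$ so that the ball of radius $3b$ about $x_0$ lies in the unit cube. Let $B$ be smooth, equal to one on $[-1,1]^d$ and zero outside $[-2,2]^d$. For $\gamma=\infty$, take $B=1$. Under the hypotheses $H_\pm$ we impose
$$
\xi_5(x)=\pm\delta B((x-x_0)/b)-\xi_1\xi_4+\xi_1\xi_2\xi_3,\qquad\delta\le r. \tag{5}
$$
Then (A4) holds and $\tau(x_0)=\pm c_0\delta$.

If $s\ge d/(2\kappa)$, take a uniform design, $\xi_1=\dots=\xi_4=0$ and $\delta=cr$. The squared Hellinger distance between the samples is at most $Cnb^d\delta^2$, so the two-point argument proves the result. Assume from now on that $s<d/(2\kappa)$.

The *core* of a cube is its lower half in every coordinate. We use three nested dyadic partitions.

- Divide $x_0+[0,b)^d$ into *top cells* of side $\ell_0\asymp n^{-1/d}$.
- Divide the core of each top cell into $2^{Jd}$ *middle cells*, with $J$ chosen below.
- Divide the core of each middle cell into *fine cells* of side $\ell_{\rm f}\asymp r^{1/(2s)}$.

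Let $\mathcal S$ be the union of the fine cores. The unnormalized density $f$ will be constant on each fine core, with values in $[1/3,2]$. It vanishes on the rest of the ball of radius $3b$. Outside that ball, set $f=1$ if $\gamma<\infty$ and $f=0$ otherwise.

The total mass is bounded above and away from zero. Membership of $\mathcal S$ says that three specified binary digits of each coordinate of $(x-x_0)/b$ vanish. Zeroing these digits cannot increase a coordinate, so $\mathcal S$ fills at least a fraction $8^{-d}$ of $x_0+[0,t)^d$ for every $t\le b$. The normalized density therefore satisfies (A5).

We specify $\xi_1,\dots,\xi_4$ on $\mathcal S$ and set them to zero outside the ball. They will be uniformly small, with bounded $s$-Hölder constants. Since $s\le1$, McShane's extension, followed by truncation, extends them to the cube with the same bounds. With (5), this gives (A3).

Observe a Poisson process with intensity $C_0nf(x)p_{\xi(x)}$. For a large constant $C_0$, it contains an independent sample of size $n$ from the normalized model with probability $1-o(1)$. It therefore suffices to make the squared Hellinger distance $H^2$ between the two mixtures at most $1/4$. The testing argument then gives risk at least $c\delta$.

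Our priors are independent and identically distributed across top cells. For $x_1,\dots,x_m$ in the part of $\mathcal S$ within one top cell, put
$$
\mathcal M^\pm(x_1,\dots,x_m)=\mathbb E_\pm\bigotimes_{i=1}^mf(x_i)\theta(x_i).
$$
Let $S_m^2$ be the average of $\|\mathcal M^+-\mathcal M^-\|^2$ over independent uniform choices of these points. We claim that
$$
H^2\le Cnb^d\sum_{m\ge1}\frac{C^m}{m!}S_m^2. \tag{6}
$$

In one top cell, write the intensity as $\lambda\varrho\,d\nu$, where $\nu$ is a uniform probability measure, $\lambda\asymp1$ and $c\le\varrho\le C$. Relative to $\lambda^m\nu^{\otimes m}/m!$, the density of an $m$-point configuration is
$$
j_m^\pm=\mathbb E_\pm\Big[e^{-\lambda\int\varrho\,d\nu}\prod_{i\le m}\varrho(x_i,o_i)\Big]\ge c^{m+1}.
$$
Expanding the exponential and using linearity of $p_\xi$ in $\theta$ gives
$$
\|j_m^+-j_m^-\|_{L^2}\le\sum_{l\ge0}\frac{\lambda^l}{l!}C^{m+l}S_{m+l}.
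$$
By Cauchy–Schwarz, the squared Hellinger distance in the cell is at most $C\sum_{m,l}C^{m+l}S_{m+l}^2/(m!\,l!)$. Collect terms with the same $m+l$ and sum over the $O(nb^d)$ top cells to obtain (6).

#### Step 3: The intermediate regime

Suppose $d/(6\kappa)\le s<d/(2\kappa)$. Take $J=0$ and $f=1$ on $\mathcal S$. Give each fine cell an independent fair sign $\zeta$, and set
$$
\xi_1=\sqrt\delta\,\zeta,\qquad\xi_4=\pm\sqrt\delta\,\zeta,\qquad\xi_2=\xi_3=0.
$$
Then $\xi_5=0$ on $\mathcal S$. The Hölder constants are bounded because $\sqrt\delta\le C\ell_{\rm f}^s$.

The moments agree unless two points share a fine cell. A given pair does so with probability of order $\lambda_{\rm f}=nr^{d/(2s)}$. The difference is always at most $2\delta$, because terms of degree one in the signs have mean zero. By (6),
$$
H^2\le Cnb^d\lambda_{\rm f}\delta^2\le C(\delta/r)^2.
$$
Taking $\delta=cr$ proves the result in this regime.

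#### Step 4: The multiscale prior

Now let $s<d/(6\kappa)$, and put $\epsilon=\ell_0^s$. We have $r\ge c\epsilon^{10/3}$ and $r=o(\epsilon^3)$. Choose
$$
2^{-Js}\asymp r/\epsilon^3,\qquad\rho=2^{-Js}\epsilon,\qquad\delta=r(\log n)^{-13}.
$$
Then $J=O(\log n)$ and
$$
\sqrt r/\rho\to0,\qquad\epsilon^3/\rho^2\to0,\qquad r\epsilon/\rho^3\to0,\qquad r\epsilon^3/\rho^4\to0. \tag{7}
$$
The first relation ensures that fine cells fit inside middle cores.

*Coarse fields.* Index the middle cells of a top cell by $q\in\{0,\dots,2^J-1\}^d$. For a dyadic block $Q$ of level $j$, which has side $2^{J-j}$, let
$$
\chi_Q(q)=\big(1-2^{j-J}\operatorname{dist}(q,Q)\big)_+.
$$
With independent $\omega_{l,Q}$ uniform on $[-1,1]$, define
$$
\eta_l(q)=\sum_{j=0}^J\sigma_j\sum_{Q\text{ of level }j}\omega_{l,Q}\chi_Q(q),\qquad\sigma_j=\frac{2^{-js}\epsilon}{J+1},\qquad l=1,2,3.
$$
At most $3^d$ functions at each level are nonzero at a given point. Using $\min(1,t)\le t^s$, we obtain
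$$
|\eta_l|\le C\epsilon,\qquad|\eta_l(q)-\eta_l(q')|\le C\rho\|q-q'\|^s. \tag{8}
$$
Put $g=\eta_1\eta_2\eta_3$.

*Middle variables.* Given $\omega$, draw $(\alpha,\beta)\in\{-\rho,0,\rho\}^2$ independently in each middle cell, with probabilities
$$
\frac19+\frac{g\,\alpha\beta}{4\rho^4}.
$$
These exceed $1/18$ by (7). Write $\mathbb E_*$ for expectation given $\omega$. Then $\mathbb E_*\alpha\beta=g$, and moments of odd total degree vanish. With $\varsigma=2\rho^2/3$, we also have $\mathbb E_*\alpha^2=\mathbb E_*\beta^2=\varsigma$ and $\mathbb E_*\alpha^2\beta^2=\varsigma^2$.

*Fine variables.* Give each fine cell independent fair signs $\zeta,\zeta'$. On its core, set
$$
\xi_1=\eta_1+\alpha+\sqrt\delta\,\zeta,\qquad\xi_2=\eta_2,\qquad\xi_3=\eta_3,\qquad\xi_4=\beta\pm\sqrt\delta\,\zeta,
$$
$$
f=1+\zeta'\sqrt{1/4\mp\Omega_q}.
$$
Here $\Omega_q$ depends only on the coarse and middle variables, and is defined in Step 5. Distinct cores at any level are separated by at least half a side. Together with (8), this gives the required Hölder bounds.

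Introduce the vectors
$$
\bar\theta=e_0+\sum_{l=1}^3\eta_le_l,\qquad E_1=e_1+\eta_2\eta_3e_5,\qquad E_2=e_4-\eta_1e_5,
$$
$$
\theta^*=\bar\theta+\alpha E_1+\beta E_2+(g-\alpha\beta)e_5,\qquad F_1=E_1-\beta e_5,\qquad F_2=E_2-\alpha e_5.
$$
Equation (5) gives $\theta=\theta^*+\sqrt\delta\,\zeta(F_1\pm F_2)$.

Write $u\odot v=u\otimes v+v\otimes u$ and $\Theta=\theta^{*\otimes2}+\delta(F_1^{\otimes2}+F_2^{\otimes2})$. Averaging over the fine signs yields
$$
\mathbb E_{\zeta,\zeta'}[f\theta]=\theta^*,\qquad
\mathbb E_{\zeta,\zeta'}[f^2\theta^{\otimes2}]=(\tfrac54\mp\Omega_q)(\Theta\pm\delta F_1\odot F_2). \tag{9}
$$
Hence $\mathcal M^+=\mathcal M^-$ whenever all points occupy distinct fine cells. Moreover, $\mathbb E_*\theta^*=\bar\theta$ is affine in $\eta$.

#### Step 5: Choosing the design to hide a close pair

The moments of $(\alpha,\beta)$ give
$$
\mathbb E_*[F_1\odot F_2]=E_1\odot E_2+2g\,e_5^{\otimes2}
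$$
and
$$
\mathbb E_*\Theta=\bar\theta^{\otimes2}+(\varsigma+\delta)(E_1^{\otimes2}+E_2^{\otimes2})+gE_1\odot E_2+(\varsigma^2+2\delta\varsigma-g^2)e_5^{\otimes2}.
$$
Differentiate once in each of $\eta_1,\eta_2,\eta_3$. The first two terms vanish, leaving
$$
\partial_1\partial_2\partial_3\mathbb E_*\Theta=(E_1+3\eta_2\eta_3e_5)\odot(E_2-\eta_1e_5)-8g\,e_5^{\otimes2}.
$$

For a function on $\{-\rho,0,\rho\}^2$, let $[\alpha^i\beta^j]$ extract the corresponding coefficient of its interpolant of degree at most two in each variable. Define
$$
\mathcal R=-\eta_1[\alpha^2\beta]+3\eta_2\eta_3[\alpha\beta^2]+16g\,[\alpha^2\beta^2].
$$
The three coefficients of $\Theta$ appearing here are $-E_1\odot e_5$, $-E_2\odot e_5$ and $e_5^{\otimes2}$. Therefore
$$
\partial_1\partial_2\partial_3\mathbb E_*\Theta+\mathcal R\Theta=\mathbb E_*[F_1\odot F_2]. \tag{10}
$$
We implement the left side of (10) by weights.

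*The weight for $\mathcal R$.* Divide the weight that $\mathcal R$ assigns to each grid point by the probability of that point. This gives $\Omega_q''$ such that $\mathbb E_*[\Omega_q''\Phi]=\mathcal R\Phi$ for every function $\Phi$ of the middle variables at $q$. Its size satisfies
$$
|\Omega_q''|\le C(\epsilon/\rho^3+\epsilon^3/\rho^4).
$$

*The weight for the derivative.* Let $Q_j$ be the level-$j$ block containing $q$. Put $\psi_0=\chi_{Q_0}=1$ and $\psi_j=\chi_{Q_j}-\chi_{Q_{j-1}}$. Then $|\psi_j|\le1$ and
$$
\sum_{j=0}^J\psi_j=1_{\{q\}},\qquad\psi_j(q)=0\quad(j\ge1). \tag{11}
$$
Each $\psi_j$ is supported on at most a fraction $C2^{-jd}$ of the middle cells.

Let $\partial_l^\psi$ denote differentiation in the field $\eta_l$ in direction $\psi$, and set
$$
\mathcal D=\sum_{j_1+j_2+j_3\le J}\partial_1^{\psi_{j_1}}\partial_2^{\psi_{j_2}}\partial_3^{\psi_{j_3}}.
$$

Let $m_n=\lceil\log n\rceil$. Define $\mathsf w=\sum_{i\le2m_n,\ i\text{ odd}}(2i+1)\mathsf L_i$, where $\mathsf L_i$ is the Legendre polynomial of degree $i$. Then $|\mathsf w|\le Cm_n^2$ on $[-1,1]$. For a uniform variable $\omega$ and any polynomial $p$ of degree at most $2m_n$,
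$$
\mathbb E[\mathsf w(\omega)p(\omega)]=\mathbb E\,p'(\omega),
$$
because both sides equal $1\{i\text{ odd}\}$ when $p=\mathsf L_i$.

Since $\partial_l^{\chi_{Q_j}}=\sigma_j^{-1}\partial/\partial\omega_{l,Q_j}$, define
$$
\Omega_q'=\sum_{j_1+j_2+j_3\le J}\ \prod_{l=1}^3\left\{\frac{\mathsf w(\omega_{l,Q_{j_l}})}{\sigma_{j_l}}-\frac{\mathsf w(\omega_{l,Q_{j_l-1}})}{\sigma_{j_l-1}}\right\},
$$
omitting the second fraction when $j_l=0$. Then
$$
\mathbb E[\Omega_q'\mathcal H]=\mathbb E[\mathcal D\mathcal H] \tag{12}
$$
for every polynomial $\mathcal H$ in the fields that has degree at most $2m_n$ in each $\omega_{l,Q}$. The restriction on $j_1+j_2+j_3$ gives
$$
|\Omega_q'|\le C(\log n)^{12}\,2^{Js}/\epsilon^3\le C(\log n)^{12}/r.
$$

Finally, set $\Omega_q=\frac54\delta(\Omega_q'+\Omega_q'')$. By (7), $\Omega_q\to0$ uniformly. The density in Step 4 is therefore well defined and lies in $[1/3,2]$.

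#### Step 6: The remaining signal

Let $m\le m_n$. Suppose $x_1,x_2$ share a fine cell in middle cell $q$, and no other two points share a fine cell. Let $q_i$ be the middle cell of $x_i$. By (9),
$$
\mathcal M^+-\mathcal M^-=\tfrac52\delta\,\mathbb E\Big[\big\{F_1\odot F_2-(\Omega_q'+\Omega_q'')\Theta\big\}\otimes\bigotimes_{i\ge3}\theta^*(q_i)\Big]. \tag{13}
$$
Put $\mathcal H=\mathbb E_*[\Theta\otimes\bigotimes_{i\ge3}\theta^*(q_i)]$. Each point, and the law of the variables in each occupied middle cell, contributes degree at most one in a given $\omega_{l,Q}$. The degree is thus at most $2m$, and (12) applies.

*A bound for every such configuration.* Before averaging, the tensor entries are polynomials in $(\eta,\alpha,\beta)$ of degree $O(m)$, whose absolute coefficients sum to at most $C^m$. For every monomial, $\mathbb E_*[\alpha^i\beta^j]=c_{ij}+c_{ij}'g$ with $|c_{ij}|,|c_{ij}'|\le1$. The interpolant of a monomial also has coefficients bounded by one.

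Consequently, the terms in (13) involving $F_1\odot F_2$ and $\mathcal R$, and each of the $O(J^3)$ derivatives in $\mathcal D\mathcal H$, are bounded by $C^m$. This proves
$$
\|\mathcal M^+-\mathcal M^-\|\le C^mJ^3\delta. \tag{14}
$$

*Exact cancellation for most configurations.* Call the configuration *exceptional* if either of the following holds.

1. The middle cells $q,q_3,\dots,q_m$ are not all distinct.
2. For some $j_1+j_2+j_3>J$, there are distinct indices $i_l\ge3$, one for each $l$ with $j_l\ge1$, such that $\psi_{j_l}(q_{i_l})\ne0$.

If the configuration is not exceptional, then
$$
\mathcal H=\mathbb E_*\Theta\otimes\bigotimes_{i\ge3}\bar\theta(q_i).
$$
Consider a derivative omitted from $\mathcal D$. By (11), its factors with $j_l\ge1$ cannot act on $\mathbb E_*\Theta$. Two of them acting on the same $\bar\theta(q_i)$ give zero, because $\bar\theta$ is affine. They must therefore act on distinct points, and the failure of condition 2 makes every such term zero.

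We may thus restore all the omitted derivatives. By (11),
$$
\mathcal D\mathcal H=(\partial_1\partial_2\partial_3\mathbb E_*\Theta)\otimes\bigotimes_{i\ge3}\bar\theta(q_i).
$$
Since the middle cells are distinct, $\mathcal R$ also acts only on $\Theta$. Identity (10) now shows that (13) is exactly zero.

*Counting.* For independent uniform points, the probability of an exceptional configuration with one close pair is at most $Cm^5J^3\lambda_{\rm f}2^{-Jd}$. This follows from a union bound and the support sizes of the $\psi_j$.

The probability of two close pairs, or of three points in one fine cell, is at most $Cm^4\lambda_{\rm f}^2$. On that event we bound the moment difference by $C^m$. With (14), we obtain
$$
S_m^2\le C^m\big(J^9\delta^2\lambda_{\rm f}2^{-Jd}+\lambda_{\rm f}^2\big),\qquad m\le m_n.
$$
For $m>m_n$, use $S_m\le C^m$ and $\sum_{m>m_n}C^m/m!=o(n^{-2})$.

Finally, $\lambda_{\rm f}=nr^{d/(2s)}$ and $2^{-Jd}\asymp n^3r^{d/s}\to0$. Inequality (6) gives
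$$
H^2\le CJ^9(\delta/r)^2\,n^5r^{\kappa+3d/(2s)}+Cn^3r^{d/s}+o(1).
$$
In this regime $n^5r^{\kappa+3d/(2s)}=1$, so $H^2\to0$. By Step 2, the minimax risk is at least $c\delta=cr_n(\log n)^{-13}$. ∎
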